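# Fictitious Play against Fading Recall in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We match a Fictitious Play (FP) player with a myopic opponent whose recall fades logarithmically to a positive level, for example one who gives weight $1+1/\log(s+2)$ to an observation of age $s$. In every finite two-person zero-sum game, for all initial beliefs and tie-breaking rules, the duality gap of the empirical frequencies after $t\ge2$ stages is at most $C(\log t)^C/t$, where $C$ depends on the game and the weights. If the equilibrium is unique, the gap is $O(1/t)$. In almost every zero-sum game without a saddle point, the FP player's long-run average payoff against this opponent is strictly below his minmax payoff.

JEL Classification Numbers: C72, D83.

Keywords: Learning, Fictitious Play, Recall, Zero-Sum Games, Rate of Convergence.

## 1. Introduction

Two players meet repeatedly in a finite game, and at every stage each takes a pure best reply to a belief formed from the other's past moves. In the *Fictitious Play* (FP) process of Brown (1951) all past moves count equally. Robinson (1951) proved that in zero-sum games the empirical frequencies of two FP players approach equilibrium. The approach can be very slow. Daskalakis and Pan (2014) showed this for adversarial tie-breaking. Following Wang (2025), Abernethy, Lazarsfeld and Wibisono (2026) found, for every integer $k\ge2$, a game in which the error is of order $t^{-1/k}$ although no tie occurs after the first stage.

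Sela and Herreiner (1997) studied players whose memories differ. Their Theorem A states that in $2\times2$ pure coordination games a FP player almost surely coordinates with a player of bounded recall, although either type may fail against itself. They conclude that in these games a FP player secures his minmax payoff. This suggests two questions about zero-sum games. Can a difference in recall cure the slowness of the process while one player follows Brown's rule exactly? And which player gains from the difference?

We let a FP player face an opponent whose recall fades slowly but never vanishes, in the sense of condition (1) below. Her weights do not depend on the game, and her belief differs from the empirical distribution by a term that tends to zero. We show that the error is at most a power of $\log t$ divided by $t$ in every zero-sum game, with constants depending on the game and the weights (Theorem A). It is $O(1/t)$ when the equilibrium is unique (Theorem B). In almost every zero-sum game without a saddle point, the player with perfect recall earns strictly less than his minmax payoff (Theorem C).[1]

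The closest earlier result is that of Lazarsfeld, Piliouras, Sim and Skoulakis (2025). They obtain the rate $O(1/t)$ in $2\times2$ zero-sum games with a unique interior equilibrium, when both players count the latest observation twice. Here the game has any size, and only one player departs from FP.[2]

---

[1] It is well known that an opponent who anticipates a FP player can exploit him (see Fudenberg and Levine (1995)). Our opponent is myopic, and her beliefs are asymptotically empirical in the sense of Fudenberg and Kreps (1993).

[2] The rate $1/t$ is also known for FP in continuous time (Harris (1998)) and, up to logarithms, for regularized rules that use mixed actions (Rakhlin and Sridharan (2013)). Markakis and Santorinaios (2026) accelerate FP by choosing step sizes through a line search on the duality gap. The idea that extrapolating recent moves stabilizes play appears in Shamma and Arslan (2005).

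## 2. Preliminaries

A zero-sum game is a finite matrix $A=(a_{ij})$. Player 1 chooses a row and maximizes, and player 2 chooses a column and minimizes. The value of $A$ is player 1's minmax payoff. The actions at stage $t=0,1,\dots$ are unit vectors $x(t)$ and $y(t)$. For every integer $t$ put $X(t)=\sum_{0\le s<t}x(s)$ and $Y(t)=\sum_{0\le s<t}y(s)$. The *duality gap* of the empirical frequencies is
$$D(t)=\frac1t\Big(\max_i(AY(t))_i-\min_j(X(t)A)_j\Big),\qquad t\ge1 .$$

Let $\pi^1,\pi^2$ be probability vectors, the initial beliefs. Player 1 is a *FP player* if $x(t)$ is a best reply to the belief proportional to $\pi^1+Y(t)$. Player 2 is a *bounded fictitious play (BFP) player* with recall $k$ if, from stage $k$ on, she best replies to the frequencies of the last $k$ rows. She is a *fading fictitious play (FFP) player* if $y(t)$ is a best reply to the belief proportional to
$$\pi^2+\sum_{0\le s<t}w_{t-1-s}\,x(s),$$
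where, for some $c_0>0$ and $\beta\ge0$,
$$w_s\downarrow1,\qquad w_{s-1}w_{s+1}-w_s^2\ge\frac{c_0}{s^2\log^\beta(s+1)}\quad(s\ge1).\tag{1}$$
The weights $w_s=1+1/\log(s+2)$ satisfy (1) with $\beta=2$, as one sees by differentiating $\log w_s$ twice. Ties may be broken in any way.

Put $\mu_k=w_{k-1}-w_k$. A FFP player's belief is proportional to $\pi^2+X(t)+\sum_{k\ge1}\mu_k(X(t)-X(t-k))$, so it combines unbounded recall with bounded recall of every length. Since $w_s\to1$, its distance from $X(t)/t$ tends to zero uniformly over paths.

In the rest of this section player 1 is a FP player, player 2 is a FFP player, and $A$ is scaled so that $|a_{ij}|\le1$.

**The inverse weights.** Define $\kappa_s$ and $f_s$ by
$$\sum_{s\ge0}\kappa_s\xi^s=\Big(w_0-\sum_{k\ge1}\mu_k\xi^k\Big)^{-1},\qquad f_s=\kappa_{s-1}-\kappa_s\quad(s\ge1).$$
Since $\sum\mu_k=w_0-1$, the $\kappa_s$ are nonnegative and sum to 1. The series $\kappa_0-\sum f_s\xi^s$ is the reciprocal of $\sum w_s\xi^s$, so $\kappa_0w_s=\sum_{k=1}^sf_kw_{s-k}$ for $s\ge1$. As in Kaluza (1928), two consecutive equations give
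$$w_0w_sf_{s+1}=\sum_{k=1}^sf_k\,(w_{s+1}w_{s-k}-w_sw_{s+1-k}).$$
The brackets are nonnegative by (1), and $f_1>0$. Hence all $f_s$ are positive, and the term $k=1$ gives the first of the bounds
$$f_s\ge\frac{c_1}{s^2\log^\beta(s+1)},\qquad m_\ell:=\sum_{k=1}^{\ell}k\mu_k\ge\frac{c_1\ell}{\log^\beta(\ell+1)},\tag{2}$$
with some $c_1>0$. For the second, note that $\mu_s-\mu_{s+1}\ge(w_{s-1}w_{s+1}-w_s^2)/w_0$. Sum this over $\ell\le s<2\ell$ and use $m_\ell\ge\ell^2\mu_\ell/2$.

**Scores and deficits.** For every integer $t$ let
$$u(t)=A(\pi^1+Y(t)),\qquad z(t)=-(\pi^2+X(t))A,$$
$$\tilde z(t)=z(t)+\sum_{k\ge1}\mu_k\big(z(t)-z(t-k)\big).$$
The players maximize $u_i(t)$ and $\tilde z_j(t)$. Put $U(t)=\max_iu_i(t)$. The *deficits* of row $i$ and column $j$ are
$$g_i(t)=U(t)-u_i(t),\qquad g_j(t)=\max_k\tilde z_k(t)-\tilde z_j(t).$$
Deficits are nonnegative, vanish for the actions being played, and change by at most $L=4w_0$ per stage. For a mixed strategy $p$ of either player, $p\cdot g$ is the corresponding average of that player's deficits.

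By the definition of $\kappa$, $z(t)=\sum_{s\ge0}\kappa_s\tilde z(t-s)$. Put
$$V(t)=\sum_{s\ge0}\kappa_s\max_k\tilde z_k(t-s),\qquad G_j(t)=V(t)-z_j(t)=\sum_{s\le t}\kappa_{t-s}\,g_j(s),$$
and $E=U+V$.[3] Then
$$tD(t)\le E(t)+2,\qquad E(0)\le2,\tag{3}$$
$$\big((X(d)-X(c))A\big)_j=G_j(d)-G_j(c)-\big(V(d)-V(c)\big).\tag{4}$$

**Traces.** An *interval* $J=[a,b)$, $0\le a<b$, consists of the stages $a,\dots,b-1$, and $|J|=b-a$. Statements about functions "on $J$" refer to all integer times in $[a,b]$.

Split $G_j=G_j^-+G_j^+$ *at $a$*, where $G_j^-$ collects the terms with $s\le a$ and $G_j^+$ the rest. Thus $G_j^+(t)=0$ for $t\le a$. Inverting the convolution gives
$$g_j(t)=G_j^+(t)+\sum_{k\ge1}\mu_k\big(G_j^+(t)-G_j^+(t-k)\big)\qquad(t>a).\tag{5}$$
The *trace* of column $j$ on $J$ is
$$\rho_j(J)=\min_{a\le t<b}\ \sum_{s\le a}f_{t+1-s}\,g_j(s).$$
At every stage of $J$, $G_j^-$ falls by at least $\rho_j(J)$. Passing to a subinterval cannot lower the trace.

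**A convention.** Fix $T\ge2$ and put $\lambda=\lceil\log_2T\rceil+1$. Unless stated otherwise, intervals have length at most $T$. Some statements have a parameter $\varepsilon\in(0,1]$, and in the others we set $\varepsilon=1$. We write $\xi\lesssim\xi'$ if
$$\xi\le(\lambda/\varepsilon)^C\xi',$$
where $C$ depends only on $A$ and the weights. If a statement is applied with a parameter $\varepsilon'\gtrsim1$, its bounds are again of this form. The depth of each induction below is bounded by the number of actions, so $C$ remains finite.

For example, let $B=[c,d)$ and $1\le h\le|B|$. By (2),
$$\sum_{c-h<s\le c}g_j(s)\lesssim|B|^2\rho_j(B).\tag{6}$$

**Equalizers.** Let $\mathcal V$ be the finite set of values of submatrices of $A$. Let $I$ be a set of actions containing a row and a column. An *equalizer* of $I$ is a pair $(p,q)$ of mixed strategies supported on $I$ such that all columns in $I$ give the same payoff against $p$, and all rows in $I$ give the same payoff against $q$. Both payoffs then equal the value $v_I\in\mathcal V$ of the submatrix. The equalizers form a product set. On an interval that uses only actions from $I$,
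$$U(t)-v_It=\text{const}+p\cdot g(t),\qquad V(t)+v_It=\text{const}+q\cdot G(t).\tag{7}$$
In particular, if $J=[a,b)$ uses only row $i$ and column $j$, then $g_i(b)\le L$ and $G_j^+(b)\le L$, so
$$E(b)-E(a)\le2L-|J|\rho_j(J).\tag{8}$$

**Rounding.** Consider systems of conditions on a mixed strategy $p$, of the forms $(pA)_j\ge v$ or $(pA)_j\le v$ with $v\in\mathcal V$, $(pA)_j=(pA)_k$, and $p_i=0$. Consider also the analogous systems for player 2. There are finitely many such systems. By Hoffman (1952), the distance of a point from the solution set of a solvable finite linear system is at most a constant times its largest violation. For an unsolvable system the violation is bounded away from zero on the simplex. Hence there is $H\ge1$ with the following property.

**(R)** If a mixed strategy $\bar x$ violates such a system by at most $\sigma\le1/H$, then the system has a solution $p$ with $\|p-\bar x\|_1\le H\sigma$ and with $p_i=0$ whenever $\bar x_i\le\sigma$.

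The last clause follows by adding the conditions $p_i=0$ to the system.

An interval $B=[c,d)$ using only actions from $I$ is *$\sigma$-balanced* if $|B|\ge1/\sigma$ and every action in $I$ has deficit at most $\sigma|B|$ at $c$ and at $d$. The increments of $\tilde z_j$ and $z_j$ over $B$ differ by at most $2\sum_k\mu_k\min(k,|B|)=o(|B|)$. So as $\sigma\to0$, the frequencies in $B$ satisfy the equalizer conditions with a uniformly vanishing error. By (R) we obtain:

**(B1)** For every $\alpha>0$ there is $\sigma(\alpha)\in(0,1]$, independent of $T$, such that for every $\sigma(\alpha)$-balanced $B$ some equalizer of $I$ has all coordinates within $\alpha$ of the frequencies in $B$, and uses only actions of frequency at least $\sigma(\alpha)$ in $B$.

**Blocks.** As in Robinson (1951), we argue by induction on the number of actions used. Suppose $J$ uses exactly the set $I$, with $|I|\ge3$. Cut $J$, from the left, into maximal intervals that do not use all of $I$. These are its *blocks*, and all but the last are *complete*. If $[c,d)$ is complete, every action in $I$ is played in $[c,d]$, so its deficit there is at most $L(d-c)$.

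**(B2)** Any $\lambda\lceil2L/\sigma\rceil$ consecutive complete blocks contain a $\sigma$-balanced interval.

Indeed, $\lceil2L/\sigma\rceil$ of them have lengths in a common range $[\ell,2\ell)$. Take the interval from the start of the first of these to the end of the last.

---

[3] For two FP players the corresponding function is the "energy" used by Abernethy, Lai and Wibisono (2021) and by Lazarsfeld et al. (2025). In that case it never decreases.

## 3. Results

We begin by observing that no fixed bounded recall works in all zero-sum games.

**Proposition 1:** For every $k\ge1$ there is a $2\times3$ zero-sum game in which $\liminf D(t)\ge1/2$ whenever player 2 is a BFP player with recall $k$.

**Proof:** Let
$$A=\begin{pmatrix}2k-1&1-2k&-1/2\\-1&1&-1/2\end{pmatrix}.$$
If row 1 was played $m$ times in the last $k$ stages, the first two columns give $\pm(2m-1)$, and one of these numbers is at most $-1$. So column 3 is not played from stage $k$ on. The strategy with probability $1/(2k)$ on row 1 earns 0 against the other columns. Thus $\max_i(AY(t))_i\ge-k/2$, whereas $\min_j(X(t)A)_j\le-t/2$. ■

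Bounded recall may therefore prevent convergence, and unbounded recall on both sides may make it very slow. Our main result is that fading recall on one side avoids both defects.

**Theorem A:** Let player 1 be a FP player and player 2 a FFP player in a finite zero-sum game. There is a constant $C$, depending only on the game and the weights, such that for all initial beliefs and all ways of breaking ties,
$$D(t)\le\frac{C(\log t)^C}{t}\qquad(t\ge2).$$

The proof takes seven lemmas. By (8), $E$ tends to fall when player 2 uses a column that earlier had a large deficit. We show that if $E$ hardly moves through many blocks, then some equalizer has small deficits, and by (7) $E$ cannot be far above its starting level. The difficulty is that player 1's deficits leave no trace. They must be detected through columns that may be played with arbitrarily small frequency. This is done in Lemma 2.

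**Lemma 1:** For every $\varepsilon$ there is $\eta\in(0,1]$, $\eta\gtrsim1$, with the following property. Let $B=[c,d)$ and $J=[a,b)$, with $c\le a$ and $b-c\le|B|/\varepsilon$. If $\rho_j(J)\le\eta$, then $G_j(d)-G_j(c)\ge-\varepsilon|B|$.

**Proof:** Write $g=g_j$, $\ell=|B|$ and $R=\lceil4L\ell/\varepsilon^2\rceil$. Splitting $G_j$ at $c$ gives
$$G_j(c)-G_j(d)\le\sum_{h=1}^{\ell}S(h),\qquad S(h)=\sum_{s\ge h}f_s\,g(c+h-s).$$
By hypothesis $S(k)\le\eta$ for some $1\le k\le\ell/\varepsilon$. Note that $k\le R$.

Consider first the terms with $s>R$. Their coefficients sum to $\kappa_R\le1/R$, because $\kappa$ decreases and sums to 1. Hence their sums in $S(h)$ and in $S(k)$ differ by at most $L\ell/(\varepsilon R)\le\varepsilon/4$. Altogether they contribute at most $\ell(\eta+\varepsilon/4)$.

In the remaining terms $g(c-r)$, $0\le r<R$, has total coefficient at most $\kappa_r$. So they contribute at most $g^*=\max_{0\le r<R}g(c-r)$. From $S(k)\le\eta$ and (2) we get $\sum_{0\le r<R}g(c-r)\lesssim\eta\ell^2$. If $g^*>\varepsilon\ell/2$, at least $\varepsilon\ell/(4L)$ terms of this sum exceed $\varepsilon\ell/4$. This is impossible for a suitable $\eta\gtrsim1$ with $\eta\le\varepsilon/4$. For that $\eta$ the two contributions total at most $\varepsilon\ell$. ■

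Let $\omega\ge1$ and $v\in\mathcal V$. An interval is *$\omega$-quiet with slope $v$* if $U(t)-vt$ and $V(t)+vt$ each oscillate by at most $\omega$ on it. If $B=[c,d)$ is such an interval and $\bar x$ is its vector of row frequencies, then by (4),
$$(\bar xA)_j\ge v+\frac{G_j(d)-G_j(c)-\omega}{|B|}.\tag{9}$$

**Lemma 2:** Let $J=[a,b)$ be $\omega$-quiet with slope $v$.

(i) If $\rho_j(J)\ge\varepsilon$, then column $j$ is played $\lesssim\omega$ times in $J$.

(ii) If row $i$ has frequency at least $\varepsilon$ in $J$, then $g_i(b)\lesssim\omega$.

**Proof:** *Step 1.* We derive (ii) from the following assumption, with an exponent that depends also on $C_0$:

$(*)$ For every $\eta\in(0,1]$ and every subinterval $B$ of $J$, a column with $\rho_j(B)\ge\eta$ is played at most $(\lambda/\eta)^{C_0}\omega$ times in $B$.

Let $n$ be the number of columns. Put $\varepsilon_n=\varepsilon$ and $\varepsilon_{h-1}=\varepsilon_h/(4H)$, and take $\eta$ from Lemma 1 with parameter $\varepsilon_0/2$. Choose an integer $K\lesssim\omega$ larger than both $(\lambda/\eta)^{C_0}\omega$ and $2\omega/\varepsilon_0$. Call a column *heavy* in an interval if it is played there more than $K$ times.

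We prove by induction on $h$ that if $[a',b')\subseteq J$ has at most $h$ heavy columns and row $i$ has frequency at least $\varepsilon_h$ in it, then $g_i(b')\lesssim\omega$. The case $h=n$ is (ii). For $h=0$ the length is at most $nK$, so $g_i(b')\le LnK$.

Let $h\ge1$. We may assume that the set $F$ of heavy columns has exactly $h$ members. Cut $[a',b')$, from the left, into maximal intervals with fewer than $h$ heavy columns. In one of them, $B=[c,d)$, row $i$ has frequency at least $\varepsilon_h$. If $d=b'$, the induction hypothesis applies.

Otherwise every $j\in F$ is played at least $K$ times in $B$. So $|B|\ge K$, and $\rho_j(B)<\eta$ by $(*)$. By Lemma 1, with both intervals equal to $B$, and by (9), the row frequencies $\bar x$ in $B$ satisfy $(\bar xA)_j\ge v-\varepsilon_0$ for $j\in F$.

Apply (R) with $\sigma=\varepsilon_{h-1}$. We get $p$ with $(pA)_j\ge v$ on $F$ and $p_i\ge\varepsilon_h/2$, supported on rows of frequency above $\varepsilon_{h-1}$ in $B$. By induction $p\cdot g(d)\lesssim\omega$. From $d$ to $b'$, $p\cdot u$ grows by at least $v(b'-d)-2nK$, while $U$ grows by at most $v(b'-d)+\omega$. Hence $p\cdot g(b')\lesssim\omega$, and so $g_i(b')\lesssim\omega$.

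*Step 2.* We prove (i) by induction on the number of actions used in $J$. Then $(*)$ holds for every quiet interval, and (ii) follows. For two actions, (i) follows from (8). So let $J$ use the set $I$, $|I|\ge3$, and let (i) hold with exponent $C_0$ for intervals using fewer actions.

Put $\sigma=\varepsilon/(4H)$. By (2) there is $\theta\in(0,1]$, $\theta\gtrsim1$, with $m_\ell\ge\theta\ell$ for $\ell\le T$. By (B2) there is $N\lesssim1$ such that either $J$ has at most $N$ blocks, or its last $N$ blocks contain a $(\theta\sigma/2)$-balanced interval $[c',d)$. By induction, $j$ is played $\lesssim\omega$ times in any $N$ blocks. So it remains to count, in the second case, the plays of $j$ in $[a,d)$.

Put $\ell_1=\lceil2w_0\omega/(\theta\sigma)\rceil\lesssim\omega$. If $d-a\le\ell_1$ we are done. Otherwise let $c=\min(c',d-\ell_1)$, $B=[c,d)$ and $\ell=|B|$. Apart from at most $\ell_1$ stages, $B$ lies in $N$ blocks. So $(*)$ holds for $B$ with $N\omega+\ell_1$ in place of $\omega$. By Step 1, every row of frequency at least $\theta\sigma/w_0$ in $B$ has deficit $\lesssim\omega$ at $d$.

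Consider the mixed strategy
$$\hat x=\frac1{m_\ell}\sum_{k=1}^{\ell}\mu_k\big(X(d)-X(d-k)\big).$$
Its coordinates are at most $w_0/\theta$ times the row frequencies in $B$. For any column $r$, split $G_r$ at $c$. In (5) at time $d$, the first term and the terms with $k>\ell$ are nonnegative. Also $G_r^-(d)-G_r^-(d-k)\le-k\rho_r(B)$ for $k\le\ell$. Therefore
$$\sum_{k=1}^{\ell}\mu_k\big(G_r(d)-G_r(d-k)\big)\le g_r(d)-m_\ell\,\rho_r(B).$$
By (4) and quietness, every column $r\in I$ satisfies
$$(\hat xA)_r\le v-\rho_r(B)+\frac{g_r(d)+w_0\omega}{m_\ell}\le v-\rho_r(B)+\sigma .$$

By (R) there is $p$, within $H\sigma$ of $\hat x$ and supported on rows with $\hat x_i>\sigma$, such that $(pA)_r\le v$ for all columns $r\in I$. The support condition gives $p\cdot g(d)\lesssim\omega$. Since $\rho_j(B)\ge\varepsilon$, we also have $(pA)_j\le v-\varepsilon/2$, provided that $j\in I$, which we may assume. If $j$ is played $\nu$ times in $[a,d)$, then
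$$U(a)+v(d-a)-\omega-p\cdot g(d)\ \le\ p\cdot u(d)\ \le\ U(a)+v(d-a)-\varepsilon\nu/2 .$$
Hence $\nu\lesssim\omega$. ■

A *polygon* is a convex piecewise linear function with slopes in $\mathcal V$ and corners at integers. It has fewer than $|\mathcal V|$ corners.

**Lemma 3:** Let $J=[a,b)$ consist of at most $N$ consecutive $\omega$-quiet pieces, whose slopes may differ. Then, with $\varepsilon=1/N$, the function $U$ is within distance $\lesssim\omega$ of a polygon on $J$.

**Proof:** Let $\gamma\in(0,1]$ be at most the distance between any two distinct members of $\mathcal V$, and put $P=\lceil3N+3N/\gamma\rceil$. We first show that there is $K\lesssim\omega$ such that, whenever $B=[c,d)$ lies in a piece with slope $v$,
$$U(t)\ge U(d)+v(t-d)-K\qquad\text{for }d<t\le\min(b,\,d+P|B|).\tag{10}$$

Put $\sigma=\min\{1/(2H),1/(P+1)\}$. If $|B|<\omega/\sigma$, then (10) holds because $U$ changes by at most 1 per stage. Otherwise take $\eta$ from Lemma 1 with parameter $\sigma$, and let $F$ be the set of columns with $\rho_j([d,t))<\eta$. By Lemma 1 and (9), the row frequencies in $B$ earn at least $v-2\sigma$ against each column in $F$. By (R) and Lemma 2(ii) there is $p$ with $(pA)_j\ge v$ on $F$ and $p\cdot g(d)\lesssim\omega$. By Lemma 2(i), applied within each piece, the other columns are played $\lesssim\omega$ times in $[d,t)$. Since $U(t)\ge p\cdot u(t)$, (10) follows.

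Call a piece *long* if its length exceeds $\ell_0=K+N\omega$. Suppose there is a long piece. Let $v$ be the largest slope of a long piece, and let $B_1$ be the first long piece with this slope. Put $\psi(t)=U(t)-vt$. Pieces with larger slope have total length at most $N\ell_0$, so $\psi$ never rises by more than $N\omega+2N\ell_0$.

Suppose $B_k=[c,d)$ lies in a piece with slope $v$, has length $\ell>\ell_0$, and $d+P\ell\le b$. Let $\Lambda$ be the number of stages of $[d,d+P\ell)$ in pieces with slope below $v$. By (10),
$$-K\le\psi(d+P\ell)-\psi(d)\le N\omega+2N\ell_0-\gamma\Lambda,$$
so $\Lambda\le3N\ell/\gamma$. Thus at least $2N\ell$ of these stages lie in pieces with slope $v$. One such piece meets $[d,d+P\ell)$ in an interval $B_{k+1}$ of length at least $2\ell$.

Since the lengths double, this construction stops within $\lambda$ steps, and the last range in (10) reaches $b$. So $\psi$ never falls more than $\lambda K$ below its value at the end of $B_1$. Hence its oscillation from the start of $B_1$ to $b$ is $\lesssim\omega$.

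Repeat the argument for the pieces before $B_1$, with the same $K$ and $\ell_0$. Their long pieces have slopes below $v$. After at most $|\mathcal V|$ rounds no long piece remains, and what is left has length at most $N\ell_0\lesssim\omega$. Give this remainder the slope $\min\mathcal V$. The slopes obtained are nondecreasing from left to right, and the polygon with these slopes that starts at $U(a)$ is as required. ■

Write $\omega(J)$ for 1 plus the oscillation of $E$ on $J$. If $U$ is within $K$ of a polygon on $J$, then $J$ splits into at most $|\mathcal V|$ intervals that are $(2K+\omega(J))$-quiet, because $V=E-U$.

Put $N_0=|\mathcal V|\,\lambda\lceil2L/\sigma(1)\rceil$. The *core* of an interval using at least three actions is what remains after its first $N_0$ and its last $N_0+1$ blocks are removed.

**Lemma 4:** Let $J$ use exactly the set $I$.

(i) On $J$, the function $U$ is within distance $\lesssim\omega(J)$ of a polygon.

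(ii) If $J$ has a nonempty core, then some equalizer $(p,q)$ of $I$ satisfies $p\cdot g\lesssim\omega(J)$ on the core. Consequently the core is $K$-quiet with slope $v_I$, for some $K\lesssim\omega(J)$.

**Proof:** We use induction on $|I|$. For $|I|=2$, (i) follows from (7). Let $|I|\ge3$ and $\omega=\omega(J)$. By induction and Lemma 3, $U$ is within distance $\lesssim\omega$ of a polygon on any union of at most $2N_0+1$ consecutive blocks. This proves (i) if the core is empty.

Otherwise take any $N_0$ consecutive complete blocks, and divide them into $|\mathcal V|$ runs with equally many blocks. One run has no corner of the polygon in its interior. By (B2) it contains a $\sigma(1)$-balanced interval $[c,d)$, which is quiet with a parameter $\lesssim\omega$. By (B1) and Lemma 2(ii), some equalizer $(p,q)$ satisfies $p\cdot g(d)\lesssim\omega$. Put $\varphi(t)=U(t)-v_It$. By (7),
$$\varphi(d)-\min_J\varphi\le p\cdot g(d)\lesssim\omega .$$

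Each block of the core has such a time $d$ in the $N_0$ blocks before it, and another in the $N_0$ blocks after it. Between these two times $\varphi$ is within distance $\lesssim\omega$ of a convex function. Hence $\varphi-\min_J\varphi\lesssim\omega$ throughout the core. By (7), this gives (ii) for any one of the equalizers just found.

Now $J$ consists of its core and $2N_0+1$ blocks, so Lemma 3 gives (i). ■

Lemma 4 controls the deficits of player 1. The next lemma, together with (6), controls those of player 2.

**Lemma 5:** Fix $\alpha\in(0,1]$. If column $j$ has frequency at least $\alpha$ in $J$, then $|J|\rho_j(J)\lesssim\omega(J)$. Here the exponent may depend on $\alpha$.

**Proof:** We use induction on the size of the set $I$ of actions used, for all $\alpha$ at once. For $|I|=2$ use (8). Let $|I|\ge3$ and $\omega=\omega(J)$. The induction hypothesis has the following consequence, for each fixed $\alpha'>0$.

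$(**)$ If $J'\subseteq J$ is an interval, and at least $\alpha'|J'|$ plays of a column $k$ in $J'$ fall in $N\lesssim1$ blocks, then $|J'|\rho_k(J')\lesssim\omega$.

Indeed, one of these blocks meets $J'$ in an interval of length at least $\alpha'|J'|/(2N)$ in which $k$ has frequency at least $\alpha'/2$.

By $(**)$ we may assume that $|J|\ge8/\alpha$ and that the core $[a_1,b_1)$ contains at least $\alpha|J|/2$ plays of $j$. Put $h=\lfloor\alpha|J|/8\rfloor\ge\alpha|J|/16$. Then $J_1=[a_1+2h,b_1)$ contains at least $\alpha|J|/4$ plays of $j$.

Let $\sigma=\sigma(\alpha/32)$ and $M=\lceil32L/(\alpha\sigma)\rceil$. Arrange the blocks lying wholly in $J_1$ in consecutive groups of $M$, ignoring a remainder. In each group mark the start of a shortest block. The marks cut $J_1$ into intervals that each meet at most $2M$ blocks.

Call an interval $B$ between two successive marks *good* if the two marked blocks have total length at most $\sigma|B|/L$. A good interval is $\sigma$-balanced. All marked blocks together have length at most $|J|/M$. So the intervals between marks that are not good have total length at most $2L|J|/(\sigma M)\le\alpha|J|/16$.

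If at least $\alpha|J|/8$ plays of $j$ in $J_1$ are not between marks, then $(**)$ applies. Otherwise $j$ has frequency at least $\alpha/16$ in some good interval $B=[c,d)$. By (B1) there is an equalizer $(p,q)$ with $q_j\ge\alpha/32$, all of whose columns have frequency at least $\sigma$ in $B$.

Split $G$ at $a_1$ and put $e=q\cdot G^+$. By Lemma 4(ii) and (7) there is $K\lesssim\omega$ with
$$e(t)-e(s)\ge q_j(t-s)\rho_j(J)-K\qquad(a_1\le s\le t\le b_1).$$
Hence, by (5),
$$q\cdot g(t)\ge q_j\,h\,\rho_j(J)-w_0K\qquad(a_1+h\le t\le b_1).$$

Put $h'=\min(h,|B|)\ge\alpha|B|/16$. The last inequality holds at all times $c-h'<t\le c$. On the other hand, by $(**)$ applied to $B$ and by (6), every column in the support of $q$ has average deficit $\lesssim\omega$ over these times. Therefore $h\rho_j(J)\lesssim\omega$. ■

**Lemma 6:** Let $[a,t)$ be an interval of any length that uses only actions from $I$, and let $(p,q)$ be an equalizer of $I$. If $E(s)\le E(t)+K$ for $a\le s\le t$, then
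$$E(t)-E(a)\le q\cdot g(t)+w_0\big(p\cdot g(t)+K\big).$$

**Proof:** Split $G$ at $a$ and put $e=q\cdot G^+$. By (7), the function $e+p\cdot g-E$ is nondecreasing on $[a,t]$. This gives $E(t)-E(a)\le e(t)+p\cdot g(t)$, and also $e(s)\le e(t)+p\cdot g(t)+K$ for all $s\le t$. By (5), the latter implies
$$q\cdot g(t)\ge e(t)-(w_0-1)\big(p\cdot g(t)+K\big).$$
Combining the two bounds on $e(t)$ proves the lemma. ■

**Lemma 7:** $E(b)-E(a)\lesssim1$ for every interval $[a,b)$ of length at most $T$.

**Proof:** We use induction on the size of the set $I$ of actions used. For $|I|=2$ use (8). Let $|I|\ge3$, and let $K'\lesssim1$ be the bound for fewer actions. By shortening the interval we may assume that $E$ attains its maximum over $[a,b]$ at $b$.

Put $N=(\lambda+2)N_0+1$. If there are at most $N$ blocks, then $E(b)-E(a)\le NK'$. Otherwise let $J$ be the union of the last $N$ blocks. These are also the blocks of $J$. On $J$ we have $E(b)-NK'\le E\le E(b)$, so $\omega(J)\lesssim1$. By Lemma 4(ii), the row strategy $p$ of some equalizer satisfies $p\cdot g\lesssim1$ on the core of $J$.

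Divide the core into $\lambda$ runs of $N_0$ blocks, with endpoints $\tau_0<\dots<\tau_\lambda$. Since $\tau_\lambda-\tau_0\le T\le2^{\lambda-1}$, there is $1\le l<\lambda$ with $\tau_{l+1}-\tau_l\le\tau_l-\tau_0$. By (B2), $[\tau_l,\tau_{l+1})$ contains a $\sigma(1)$-balanced interval $B=[c,d)$. All times $c-|B|<t\le c$ then lie in the core.

By (B1), the column strategy $q$ of some equalizer uses only columns of frequency at least $\sigma(1)$ in $B$. By Lemma 5 and (6), $q\cdot g(t)\lesssim1$ at one of those times $t$. The pair $(p,q)$ is an equalizer, so Lemma 6 with $K=NK'$ gives $E(t)-E(a)\lesssim1$. Finally $E(b)\le E(t)+NK'$. ■

**Proof of Theorem A:** Apply Lemma 7 to $[0,t)$ with $T=t$, and use (3). ■

The bound in Lemma 7 depends on the length of the interval and not on its position. This lets us remove the logarithm when the equilibrium is unique.

**Theorem B:** Let player 1 be a FP player and player 2 a FFP player in a finite zero-sum game with a unique equilibrium $(p^*,q^*)$. There is a constant $C$, depending only on the game and the weights, such that for all initial beliefs, all ways of breaking ties and all $t\ge1$,
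$$D(t)+\|X(t)/t-p^*\|_1+\|Y(t)/t-q^*\|_1\le C/t .$$

**Proof:** Let $I$ be the support of $(p^*,q^*)$. Every matrix game has an equilibrium in which every pure best reply has positive probability (Goldman and Tucker (1956)). So the actions outside $I$ are not best replies to the equilibrium. Uniqueness then has the following consequence.

**(U)** If a vector $\delta$ is supported on the columns in $I$, sums to zero, and $A\delta$ is constant on the rows in $I$, then $\delta=0$. The same holds with the players exchanged.

Otherwise a small multiple of $\delta$ could be added to $q^*$, giving another equilibrium. In particular $(p^*,q^*)$ is the only equalizer of $I$.

By Theorem A the frequencies, and hence both beliefs, converge to the equilibrium uniformly over paths. So there is $t_0$, depending only on the game and the weights, such that only actions from $I$ are played from stage $t_0$ on.

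We show that $E$ is bounded above. Let $b>t_0$ be such that $E(b)$ is the maximum of $E$ over $[t_0,b]$, and suppose $K=E(b)-E(t_0)\ge1$. By (7) and $g_j\le G_j/\kappa_0$, the deficits of all actions in $I$ are at most $C_1K$ on $[t_0,b]$, for a constant $C_1\ge1$. Put
$$\ell=\lceil C_1K/\sigma(1)\rceil,\qquad T=3|\mathcal V|\ell .$$
Every subinterval of $[t_0,b)$ of length $\ell$ is $\sigma(1)$-balanced. By (B1) and the uniqueness of the equalizer, every action in $I$ has frequency at least $\sigma(1)$ in it.

We claim that $K\lesssim1$. If $b-t_0\le T$, this is Lemma 7. Otherwise Lemma 7 gives $\omega([b-T,b))\lesssim1$. By Lemma 4(i), $[b-T,b)$ then contains an interval $[c-2\ell,c+\ell)$ that is quiet with a parameter $\lesssim1$. By Lemma 5 and (6), applied to $[c,c+\ell)$, we have $q^*\cdot g(t)\lesssim1$ for some $c-\ell<t\le c$. By Lemma 2(ii), applied to $[t-\ell,t)$, also $p^*\cdot g(t)\lesssim1$. Since $E(b)-E(t)\lesssim1$, Lemma 6 with $a=t_0$ proves the claim.

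As $T=O(K)$, the claim bounds $K$ by a fixed power of $\log_2K+O(1)$. So $K$ is bounded by a constant, and $E$ is bounded above. By (3), $D(t)=O(1/t)$.

By (7), the $g_i$ and $G_j$ of the actions in $I$ are bounded. Put $\delta=Y(t)-Y(t_0)-(t-t_0)q^*$ for $t\ge t_0$. The differences among the coordinates of $A\delta$ on the rows in $I$ are then bounded. By (U) these differences are an injective linear function of $\delta$, so $\delta$ is bounded. The same argument applies to $X$. ■

If $p^*$ is not pure, $X(t)-tp^*$ moves by at least a fixed amount at every stage, so the order $1/t$ in Theorem B cannot be improved. Convergence at this rate also forces the FP player to change his action frequently, and these changes cost him.

**Theorem C:** Let player 1 be a FP player and player 2 a FFP player. Suppose the zero-sum game $A$ has a unique equilibrium and no saddle point, and that its entries are linearly independent over the rationals.[4] Then there is $\gamma>0$ such that, for all initial beliefs and all ways of breaking ties,
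$$\limsup_{t\to\infty}\frac1t\sum_{s<t}x(s)Ay(s)\le\operatorname{val}(A)-\gamma .$$

**Proof:** Let $i_s$ be the row played at stage $s$. We use the accounting of Fudenberg and Levine (1995) and Monderer, Samet and Sela (1997):
$$x(s)Ay(s)=u_{i_s}(s+1)-u_{i_s}(s)=U(s+1)-U(s)-g_{i_s}(s+1).$$
By Theorem B, $U(t)=t\operatorname{val}(A)+O(1)$. It therefore suffices to bound the average of the nonnegative terms $g_{i_s}(s+1)$ away from zero.

If $p^*$ were pure, then by (U) so would be $q^*$, and there would be a saddle point. So $p^*$ is not pure. Since $X(t)-tp^*$ is bounded, no row is played more than a bounded number of times in succession. Hence there is $R$ such that any $R$ consecutive stages include two stages $s<s'$ with the same switch, that is, with $i_s=i_{s'}=i$ and $i_{s+1}=i_{s'+1}=k\ne i$. Then
$$g_i(s'+1)-g_i(s+1)=\sum_j\nu_j(a_{kj}-a_{ij}),$$
where the $\nu_j$ are nonnegative integers with sum $s'-s\in[1,R]$. The right side takes finitely many values, and by linear independence none of them is zero. So one of the two deficits is at least a fixed positive constant. This happens in every $R$ consecutive stages. ■

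The games left out of Theorem B form a set of measure zero. The following example shows that some of them do require a logarithm.

**Proposition 2:** There are a $2\times3$ zero-sum game and an initial belief of the FP player such that, against every FFP player, $\liminf tD(t)/\log t>0$.

**Proof:** Let
$$A=\begin{pmatrix}0&2&-1\\0&-1&2\end{pmatrix},\qquad\pi^1=(2/3,1/3,0).$$
The difference $u_1-u_2$ always lies in $1+3\mathbb Z$, so it is never zero. It does not change when column 1 is played.

Suppose that only column 1 is played in $[t,4t)$. Then player 1 repeats one row throughout, and that row has empirical frequency at least $3/4$ at stage $4t$. For large $t$, player 2's belief gives it probability above $2/3$, so column 1 is not a best reply at stage $4t$.

Thus, for all large $t$, column 2 or 3 is played in $[t,4t]$. The number $\nu(t)$ of such plays before stage $t$ therefore grows at least logarithmically. The coordinates of $AY(t)$ sum to $\nu(t)$, and $\min_j(X(t)A)_j\le0$. Hence $tD(t)\ge\nu(t)/2$. ■

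By Theorem A, one player with fading recall is enough to give the rate $t^{-1+o(1)}$ in every finite zero-sum game. By Theorems B and C, in almost every such game without a saddle point the rate is $1/t$, and she earns strictly more than her minmax payoff. We have not estimated the constants, which depend on the game and may be very large. We do not know whether the exponent of the logarithm in Theorem A can be chosen independently of the game.

---

[4] Almost every matrix has rationally independent entries and a unique equilibrium. For the latter, outside the zero set of finitely many nonzero polynomials no mixed strategy has more pure best replies than the size of its support. The equilibrium set is then finite as well as convex.

## 4. References

Abernethy, J., K. A. Lai and A. Wibisono (2021): "Fast Convergence of Fictitious Play for Diagonal Payoff Matrices". *Proceedings of SODA*, 1387-1404.

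Abernethy, J., J. Lazarsfeld and A. Wibisono (2026): "Arbitrarily Slow Polynomial Convergence of Fictitious Play". arXiv:2610.08768.

Brown, G. W. (1951): "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation*, Wiley, New York, 374-376.

Daskalakis, C. and Q. Pan (2014): "A Counter-Example to Karlin's Strong Conjecture for Fictitious Play". *Proceedings of FOCS*, 11-20.

Fudenberg, D. and D. Kreps (1993): "Learning Mixed Equilibria". *Games and Economic Behavior*, 5, 320-367.

Fudenberg, D. and D. Levine (1995): "Consistency and Cautious Fictitious Play". *Journal of Economic Dynamics and Control*, 19, 1065-1089.

Goldman, A. J. and A. W. Tucker (1956): "Theory of Linear Programming". In *Linear Inequalities and Related Systems*, Princeton University Press, 53-97.

Harris, C. (1998): "On the Rate of Convergence of Continuous-Time Fictitious Play". *Games and Economic Behavior*, 22, 238-259.

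Hoffman, A. J. (1952): "On Approximate Solutions of Systems of Linear Inequalities". *Journal of Research of the National Bureau of Standards*, 49, 263-265.

Kaluza, T. (1928): "Über die Koeffizienten reziproker Potenzreihen". *Mathematische Zeitschrift*, 28, 161-170.

Lazarsfeld, J., G. Piliouras, R. Sim and S. Skoulakis (2025): "Optimism Without Regularization: Constant Regret in Zero-Sum Games". *NeurIPS*; arXiv:2506.16736.

Markakis, E. and C. Santorinaios (2026): "Do Not Discretize, Optimize: Almost Greedy Fictitious Play". arXiv:2606.12149.

Monderer, D., D. Samet and A. Sela (1997): "Belief Affirming in Learning Processes". *Journal of Economic Theory*, 73, 438-452.

Rakhlin, A. and K. Sridharan (2013): "Optimization, Learning, and Games with Predictable Sequences". *Advances in Neural Information Processing Systems*, 26.

Robinson, J. (1951): "An Iterative Method of Solving a Game". *Annals of Mathematics*, 54, 296-301.

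Sela, A. and D. K. Herreiner (1997): "Fictitious Play in Coordination Games". Discussion Paper B-423, University of Bonn.

Shamma, J. S. and G. Arslan (2005): "Dynamic Fictitious Play, Dynamic Gradient Play, and Distributed Convergence to Nash Equilibria". *IEEE Transactions on Automatic Control*, 50, 312-327.

Wang, Y. (2025): "Tie-breaking Agnostic Lower Bound for Fictitious Play". arXiv:2507.09902.
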